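# Minimal Joint-Diagonalization Criteria for Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Moreau proved that the JADE and STOTD criteria extend to contrasts for cumulants of every order $R\ge3$. For $N$ sources, the matrix version involves $N^{R-2}$ cumulant matrices. We keep his setting: real whitened mixtures of independent sources, at most one of which has a zero cumulant of order $R$. We give a necessary and sufficient condition for an arbitrary set of cumulant matrices or tensors to characterize separation. We then show that two explicit cumulant matrices of the outputs for odd $R$, and three for even $R$, yield a contrast for every $N$ once a sign convention is fixed. A global error bound is proved, and both numbers are optimal among criteria of this form with nonsingular Hessian at the solutions. If the matrices are computed only once from the observations, by data-independent contractions, exactly $N$ are needed for odd $R$ and $2N-O(\log N)$ for even $R$. For $N\ge17$ and all sufficiently large even $R$, the exact number is one plus the embedding dimension of the real projective space of dimension $N-1$.

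**Index Terms**—Blind source separation, contrast function, cumulant matrices, embedding dimension, joint-diagonalization.

## I. INTRODUCTION

Algebraic source separation largely rests on three criteria: the contrast of Comon [2], the JADE contrast of Cardoso and Souloumiac [3], and the STOTD contrast of De Lathauwer *et al.* [4]. Moreau [1] placed them in one family, valid at every order $R\ge3$, and related this family to the joint-diagonalization of contractions, or *slices*, of the cumulant tensor. His result uses a complete orthonormal basis of contracting tensors. As he notes, the number of matrices can be lowered by symmetry, or brought down to $N$ by a data-dependent eigendecomposition.

Smaller sets have been used under additional conditions. One fourth-order matrix suffices if the kurtoses are distinct [5]. Subsets of the JADE matrices appear in [6] and in $k$-JADE [7], [8], whose guarantee requires that no kurtosis value occur more than $k$ times. Generic or random contractions succeed almost surely for a given mixture [9], [10], but not necessarily for all mixtures at once. Reduced sets of scalar statistics are studied in [11] and [12], and contrasts with reference signals in [13].

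Here we determine which sets of slices work for *all* the sources and mixtures allowed in [1], and how small such sets can be. The slices may be those of the current outputs, as in the definition of a contrast. They may also be computed once from the observations and then rotated, as in the JADE algorithm. Table I gives the answers. Its third column counts criteria with nonsingular Hessian at the solutions, which become contrasts after a sign normalization. We also show that, for even $R$ and nonzero source cumulants, three matrices characterize separation without whitening.

**TABLE I.** Number of slices of order $r$ taken from cumulants of order $R$

| Case | Complete set [1] | Minimum, output slices | Minimum, fixed slices |
|---|---|---|---|
| $r=2$, $R$ odd | $N^{R-2}$ | $2$ | $N$ |
| $r=2$, $R$ even | $N^{R-2}$ | $3$ | $2N-O(\log N)$ |
| $r\ge3$, $R-r$ odd | $N^{R-r}$ | $2$ | $N$ |
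| $r\ge3$, $R-r$ even | $N^{R-r}$ | $1$ | $1$ |

The case of fixed matrices of even order draws on ideas from phase retrieval. Our general upper bound adapts an argument of Balan, Casazza, and Edidin [14]. Nonembedding theorems are used by Wang and Xu [15] to count quadratic measurements. For $R=4$, our lower bounds also follow from their work once Proposition 5 is available. To treat every even order, and to obtain an exact value at large orders, we rely on a theorem of González and Landweber [16].

Section II fixes the model. Section III contains the characterization and the new contrasts, and Section IV treats fixed slices. Section V derives a finite separation procedure, and Section VI gives two examples. The longer proofs are in the Appendices.

## II. PROBLEM FORMULATION

Let $N\ge2$ and $R\ge3$. After whitening of the noiseless part of the data, the observations and outputs are

$$x=Va+b,\qquad y=Hx,\qquad S=HV,\tag{1}$$

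where $V$ and $H$ belong to the set $\mathcal U$ of real orthogonal $(N,N)$ matrices. We make the assumptions of [1].

A1) The sources $a_1,\dots,a_N$ are real, independent, centered, and of unit variance, with finite moments of order $R$.

A2) At most one of their $R$th-order cumulants $c_1,\dots,c_N$ is zero.

A3) The noise $b$ is Gaussian and independent of $a$.

Separation means that $S$ belongs to the set $\mathcal P$ of signed permutation matrices. Let $s_\ell$ and $v_\ell$ denote the columns of $S$ and $V$, and $e_i$ the coordinate vectors. The $R$th-order cumulant tensor of $y$ is $\sum_\ell c_\ell s_\ell^{\otimes R}$.

Up to a positive factor, every vector $c$ satisfying A2) is realized by some sources. Indeed, add to the standard normal density a small multiple of the Legendre polynomial of degree $R$, restricted to $[-1,1]$. This preserves the moments of order less than $R$ and produces any sufficiently small cumulant of order $R$.

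We measure the residual mixing by

$$\Delta(S)=N-\sum_{i,\ell}S_{i\ell}^4 .\tag{2}$$

This index vanishes exactly on $\mathcal P$. Near $\mathcal P$, it is comparable to the squared distance from $S$ to $\mathcal P$.

Finally, for an invertible matrix $S$, join row $i$ to column $\ell$ whenever $S_{i\ell}\ne0$. The connected components of this graph are the *blocks* of $S$. The columns of a block with row set $I$ form a basis of $\mathbb R^I=\operatorname{span}\{e_i:i\in I\}$. An *indecomposable basis* is an orthonormal basis of some $\mathbb R^I$, $|I|\ge2$, that forms a single block.

## III. CHARACTERIZATION AND NEW CONTRASTS

### A. Recalls

A contrast in the sense of [1] is a function $\mathcal I(y)$ with the following properties, for all admissible sources and all $S\in\mathcal U$.

R1) It is unaffected by sign changes of the outputs.

R2) $\mathcal I(Sa)\le\mathcal I(a)$.

R3) Equality in R2) implies $S\in\mathcal P$.

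Let $B_R$ be the sum of the squares of all $N^R$ cumulants of order $R$ of $y$. It does not depend on $S$. Let $G_R^{R_1,R_2}$ be the part of this sum in which the first $R_1\ge2$ indexes coincide and the next $R_2\ge0$ indexes coincide. The main result of [1] is that every $G_R^{R_1,R_2}$ is a contrast. The key member is the generalized JADE contrast $J_R=G_R^{2,0}$, because

$$G_R^{R_1,R_2}\le J_R\le B_R,\tag{3}$$

with equalities on $\mathcal P$.

### B. Criteria Built from Arbitrary Slices

Fix $2\le r\le R$ and put $d=R-r$. A *probe of size $K$* is a map $p:\mathbb R^N\to\mathbb R^K$ whose components are homogeneous polynomials of degree $d$,

$$p_k(u)=\sum_{j_1,\dots,j_d}O^k_{j_1\cdots j_d}\,u_{j_1}\cdots u_{j_d}.$$

It defines $K$ slices of order $r$ by

$$L_k(y)_{i_1\cdots i_r}=\sum_{j_1,\dots,j_d}O^k_{j_1\cdots j_d}\operatorname{Cum}[y_{i_1},\dots,y_{i_r},y_{j_1},\dots,y_{j_d}].$$

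By multilinearity,

$$L_k(y)=\sum_\ell c_\ell\,p_k(s_\ell)\,s_\ell^{\otimes r}.\tag{4}$$

Write $\operatorname{off}(T)$ for the sum of the squared entries of $T$ whose indexes are not all equal, and set

$$\Phi_p(y)=\sum_{k=1}^K\operatorname{off}\big(L_k(y)\big).\tag{5}$$

This function is nonnegative and vanishes on $\mathcal P$.

**Definition 1:** The criterion $\Phi_p$ is *discriminating* if, for all admissible sources, it vanishes only on $\mathcal P$. It is *regular* if, for all admissible sources, there is $\eta>0$ such that $\Phi_p(Sa)\ge\eta\Delta(S)$ on $\mathcal U$.

By compactness, a criterion is regular exactly when it is discriminating and its Hessian is nonsingular at every solution.

The function $-\Phi_p$ satisfies R2) and R3) if and only if $\Phi_p$ is discriminating. It need not satisfy R1). To obtain R1), evaluate it after flipping the outputs so that the first nonzero entry of each row of $H$ is positive. This normalization leaves $\Delta$ unchanged, and turns every discriminating criterion into a contrast.

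**Definition 2:** A family of at least two vectors of $\mathbb R^K$ is *degenerate* if at most one of them is nonzero, or if $r=2$ and they are all nonzero and collinear.

For $r=2$, a pair is thus degenerate when it is linearly dependent. For $r\ge3$, it is degenerate when it contains zero.

**Proposition 1:** Let $p$ be any probe.

a) $\Phi_p$ is discriminating if and only if $p$ maps no indecomposable basis to a degenerate family.

b) $\Phi_p$ is regular if and only if, in addition, no pair $(p(e_i),p(e_j))$ with $i\ne j$ is degenerate.

*Proof:* See Appendix A.

The complete probe $p(u)=u^{\otimes d}$ satisfies both conditions and gives $\Phi_p=B_R-G_R^{r,0}$. Together with (3), this recovers the main result of [1].

### C. Contrasts with Two or Three Matrices

The condition in Proposition 1 concerns whole bases of coordinate subspaces. Two linear forms that are independent on every such subspace of dimension at least two cannot be proportional on such a basis. This suggests taking

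$$\alpha(u)=\sum_i u_i,\qquad \beta(u)=\sum_i\frac iN\,u_i$$

and, for $r=2$,

$$p^*(u)=\begin{cases}\|u\|^{R-3}\,\big(\alpha(u),\ \beta(u)\big),&R\text{ odd},\\[2pt] \|u\|^{R-4}\,\big(\alpha(u)^2,\ \alpha(u)\beta(u),\ \|u\|^2\big),&R\text{ even}.\end{cases}\tag{6}$$

With the reference signals $\xi=\alpha(y)$ and $\zeta=\beta(y)$, the two matrices for $R=3$ have entries

$$\operatorname{Cum}[y_i,y_j,\xi],\qquad \operatorname{Cum}[y_i,y_j,\zeta].$$

The three matrices for $R=4$ have entries

$$\operatorname{Cum}[y_i,y_j,\xi,\xi],\qquad \operatorname{Cum}[y_i,y_j,\xi,\zeta],\qquad \sum_k\operatorname{Cum}[y_i,y_j,y_k,y_k].$$

The last one is the matrix of [5].

**Proposition 2:** Assume A1)–A3), and let $\gamma$ be the smallest nonzero $|c_\ell|$. For every $S\in\mathcal U$,

$$\Phi_{p^*}(y)\ \ge\ \frac{\gamma^2}{648\,N^6}\,\Delta(S).\tag{7}$$

In particular, $\Phi_{p^*}$ is regular.

*Proof:* See Appendix B.

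We do not claim that the power of $N$ is sharp. The bound does control the effect of estimation errors. Suppose that, for every $H$, the estimated matrices differ from the exact ones by at most $\varepsilon$ in total Frobenius norm. The triangle inequality gives $\sqrt{\Phi_{p^*}}\le2\varepsilon$ at any global minimizer of the estimated criterion. Hence $\Delta\le2592N^6\varepsilon^2/\gamma^2$ there.

The number of matrices in (6) is optimal.

**Proposition 3:** The smallest size of a probe for which $\Phi_p$ is regular is

- $2$ if $r=2$ and $R$ is odd;
- $3$ if $r=2$ and $R$ is even;
- $2$ if $r\ge3$ and $R-r$ is odd;
- $1$ if $r\ge3$ and $R-r$ is even.

Moreover, a single matrix never gives a discriminating criterion.

*Proof:* See Appendix C.

### D. Mixtures That Are Not Whitened

Whitening the noiseless part of the data requires knowledge of the noise covariance. At even orders, the three matrices (6) do not need this step.

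**Proposition 4:** Let $R$ be even, assume A1) and A3), and suppose that no $c_\ell$ is zero. Let $S$ be any invertible matrix. The three matrices defined by $p^*$ are diagonal if and only if $S$ is the product of a diagonal matrix and a permutation matrix.

*Proof:* Formula (4) still holds, and gives the "if" part. Write $L_k=S\Lambda_kS^T$ with $\Lambda_k$ diagonal. Since $\Lambda_3$ is invertible,

$$(L_kL_3^{-1})\,S=S\,(\Lambda_k\Lambda_3^{-1}),\qquad k=1,2.$$

If the $L_k$ are diagonal, it follows that $\alpha(s_\ell)^2/\|s_\ell\|^2$ and $\alpha(s_\ell)\beta(s_\ell)/\|s_\ell\|^2$ are constant on each block. Let $A$ and $B$ be their values on a block with row set $I$. We have $A\ne0$, because $\alpha$ does not vanish identically on $\mathbb R^I$. Thus $\beta=(B/A)\alpha$ on a basis of $\mathbb R^I$, and so on all of $\mathbb R^I$. This gives $i/N=B/A$ for all $i\in I$, whence $|I|=1$. ∎

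## IV. LINKS WITH THE JOINT-DIAGONALIZATION OF FIXED SLICES

### A. Universal Probes

In JADE and STOTD, the slices are formed once from $x$. Let $H\cdot T$ denote the action of $H$ on every index of $T$. A joint-diagonalizer is then a minimizer of

$$\Psi_p(H)=\sum_k\operatorname{off}\big(H\cdot L_k(x)\big),\qquad H\cdot L_k(x)=\sum_\ell c_\ell\,p_k(v_\ell)\,s_\ell^{\otimes r}.\tag{8}$$

The minimum is zero. We call $p$ *universal* if, for every $V\in\mathcal U$ and all admissible sources, every joint-diagonalizer separates. Proposition 4 of [1] implies that complete orthonormal sets of contracting tensors are universal.

**Proposition 5:** A probe is universal if and only if it maps no orthonormal pair of $\mathbb R^N$ to a degenerate pair.

*Proof:* See Appendix A.

### B. The Smallest Number of Slices

Let $K_{\min}$ be the smallest size of a universal probe. Let $E(n)$ be the smallest dimension of a Euclidean space in which the real projective space $\mathbb P^n$ embeds smoothly.

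**Proposition 6:** If $R-r$ is odd, then $K_{\min}=N$. If $R-r$ is even and $r\ge3$, then $K_{\min}=1$. If $r=2$ and $R$ is even, the following statements hold.

a) $K_{\min}\le2N-1$, with equality whenever $N-1$ is a power of two.

b) For $N\ge17$,

$$K_{\min}\ \ge\ E(N-1)+1\ \ge\ 2N-2-6\lceil\log_2(N-1)\rceil .\tag{9}$$

c) For each $N\ge17$, there is $R_0(N)$ such that $K_{\min}=E(N-1)+1$ for all even $R\ge R_0(N)$.

*Proof:* See Appendix D.

By part c), finding the best number of fixed matrices at large even orders amounts to solving the classical embedding problem for projective spaces.

### C. Comparison with the Generalized JADE Contrast

Under model (1), a number of fixed matrices proportional to $N$ also reproduces the values of $J_R$. Put $W_{\ell m}=\sum_iS_{i\ell}^2S_{im}^2$. For $r=2$, identity (12) of Appendix A gives

$$\Psi_p=\sum_{\ell<m}W_{\ell m}\|c_\ell p(v_\ell)-c_mp(v_m)\|^2,\qquad B_R-J_R=\sum_{\ell<m}W_{\ell m}(c_\ell^2+c_m^2).\tag{10}$$

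For odd $R$, the probe $\|u\|^{R-3}u$ makes these two functions equal.

For even $R$, we use the restricted isometry theorem of [17]. For each $0<\epsilon<1$, it provides a linear map $\mathcal A$ from $(N,N)$ matrices to $\mathbb R^K$, with $K\le C_\epsilon N$, that preserves the squared Frobenius norm of every matrix of rank at most two within a factor $1\pm\epsilon$. Take $p(u)=\|u\|^{R-4}\mathcal A(uu^T)$. By (10), $\Psi_p$ is within a factor $1\pm\epsilon$ of $B_R-J_R$, simultaneously for all $V$, $H$, and $c$.

## V. A FINITE SEPARATION ALGORITHM

The matrices (6) depend on the outputs and must be updated. With exact cumulants, finitely many updates suffice.

Start with one group containing all the outputs. While some group has $n\ge2$ members, perform the following steps.

1. Form the two or three matrices (6) of that group, with $n$ in place of $N$.
2. Rotate the group by an orthogonal joint-diagonalizer of these matrices.
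3. Divide the group according to the vectors of joint eigenvalues.

**Proposition 7:** Under A1)–A3), with exact cumulants and exact diagonalizations, this procedure separates the sources after at most $N-1$ joint-diagonalizations.

*Proof:* Suppose that the group is an orthogonal mixture $S$ of its own subset of the sources, as it is initially. By (4), each joint eigenspace is spanned by the $s_\ell$ that share one value of $c_\ell p^*(s_\ell)$. The new groups are therefore orthogonal mixtures of disjoint subsets of the sources.

If there were only one new group, all the matrices would be multiples of the identity. Proposition 2 would give $S\in\mathcal P$, with all the vectors $c_\ell p^*(s_\ell)$ equal. This contradicts A2), since the $p^*(e_i)$ are pairwise linearly independent. Hence each step increases the number of groups. ∎

## VI. EXAMPLES

*Example 1—A larger set that fails:* Let $R=4$, and consider the $N$ matrices $\operatorname{Cum}[y_i,y_j,y_k,y_k]$, $k=1,\dots,N$. Their probe $(u_1^2,\dots,u_N^2)$ takes the same nonzero value at the two vectors $(e_1\pm e_2)/\sqrt2$. By Proposition 1, the criterion is not discriminating. It vanishes when two sources of equal kurtosis are mixed by a rotation of angle $\pi/4$.

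*Example 2—The role of regularity:* Let $N=2$, $R=4$, and $p(u)=(\|u\|^2,u_1u_2)$. If $S$ is a rotation of angle $\theta$, then (12) gives

$$\Phi_p=\tfrac12\sin^22\theta\,\Big[(c_1-c_2)^2+\tfrac14(c_1+c_2)^2\sin^22\theta\Big].$$

These two matrices are discriminating, but the Hessian at the solutions is zero when $c_1=c_2$. Regularity thus cannot simply be omitted from the even-order matrix case of Proposition 3.

## VII. CONCLUSION

Under the assumptions of [1], we have characterized the sets of cumulant slices that identify the sources. The smallest regular matrix criteria use two output matrices at odd orders and three at even orders, for any number of sources. Fixed, data-independent contractions require a number of matrices linear in $N$, which at even orders is governed by embeddings of projective spaces.

These results concern global optima. We have not examined the statistical efficiency of the new criteria or their local optima. For the quartic function in (2), local optima are treated in [18].

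## APPENDIX A
## PROOFS OF PROPOSITIONS 1 AND 5

For $S\in\mathcal U$ and arbitrary vectors $\lambda_1,\dots,\lambda_N\in\mathbb R^K$, consider

$$F=\sum_k\operatorname{off}\Big(\sum_\ell\lambda_{\ell k}s_\ell^{\otimes r}\Big)=\sum_\ell\|\lambda_\ell\|^2-\sum_i\Big\|\sum_\ell S_{i\ell}^r\lambda_\ell\Big\|^2 .$$

We have $F=\Phi_p$ when $\lambda_\ell=c_\ell p(s_\ell)$, and $F=\Psi_p$ when $\lambda_\ell=c_\ell p(v_\ell)$.

The matrix $P_{i\ell}=S_{i\ell}^2$ is doubly stochastic, and so is $W=P^TP$. Put $\delta_\ell=1-W_{\ell\ell}=\sum_{m\ne\ell}W_{\ell m}$, so that $\Delta=\sum_\ell\delta_\ell$.

For $r=2$, introduce the means and variances

$$\mu_i=\sum_\ell P_{i\ell}\lambda_\ell,\qquad \sigma_i^2=\sum_\ell P_{i\ell}\|\lambda_\ell-\mu_i\|^2=\sum_{\ell<m}P_{i\ell}P_{im}\|\lambda_\ell-\lambda_m\|^2 .\tag{11}$$

Then

$$F=\sum_i\sigma_i^2=\sum_{\ell<m}W_{\ell m}\|\lambda_\ell-\lambda_m\|^2 .\tag{12}$$

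For $r\ge3$, the Cauchy–Schwarz inequality gives $\|\sum_\ell S_{i\ell}^r\lambda_\ell\|^2\le\sum_\ell S_{i\ell}^{2r-2}\|\lambda_\ell\|^2$. Since $2r-2\ge4$,

$$F\ge\sum_\ell\delta_\ell\|\lambda_\ell\|^2 .\tag{13}$$

Note that $\delta_\ell=0$ exactly when column $\ell$ forms a block of size one. We record three facts. For $r=2$, the first is the usual uniqueness condition for joint-diagonalization [19].

**F1)** $F=0$ if and only if, on each block of size at least two, the $\lambda_\ell$ are all equal ($r=2$) or all zero ($r\ge3$). This follows from (12) and (13), since blocks of size one contribute only diagonal entries.

**F2)** Suppose that the $\lambda_\ell$ are at mutual distances at least $g$ ($r=2$), or that all but one have norm at least $g$ ($r\ge3$). Then $F\ge g^2\Delta/2$. This follows from (12), or from (13) and the inequality $\delta_\ell\le\sum_{m\ne\ell}\delta_m$.

**F3)** A family $(w_\ell)$ is degenerate if and only if there are scalars $c_\ell$, at most one of them zero, for which the $c_\ell w_\ell$ are all equal ($r=2$) or all zero ($r\ge3$). This is Definition 2, according to whether the common value is zero or not.

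*Proposition 1a):* If $\Phi_p=0$ at some $S\notin\mathcal P$, then $S$ has a block of size at least two. Its columns form an indecomposable basis, whose image is degenerate by F1) and F3).

Conversely, complete such a basis with coordinate vectors to obtain a matrix $S\notin\mathcal P$. Choose $c$ on the block by F3), and put $c_\ell=1$ elsewhere. A multiple of $c$ is realized by admissible sources, and $\Phi_p=0$ by F1).

*Proposition 1b):* Assume both conditions, and fix the sources. At a point of $\mathcal P$, the $\lambda_\ell$ are distinct ($r=2$), or at most one is zero ($r\ge3$). By continuity and F2), $\Phi_p\ge\eta\Delta$ for some $\eta>0$ on an open neighborhood of the finite set $\mathcal P$. Outside this neighborhood, $\Phi_p$ has a positive minimum and $\Delta\le N$. Hence $\Phi_p$ is regular.

Conversely, suppose that, say, $(p(e_1),p(e_2))$ is degenerate. Choose $c_1,c_2$ by F3) and the other cumulants nonzero. Let $S$ be the rotation of angle $\theta$ in the first coordinate plane. If $r=2$, then $\lambda_1-\lambda_2=O(\theta)$ and $W_{12}=O(\theta^2)$. If $r\ge3$, then $\lambda_1$, $\lambda_2$, and the off-diagonal entries of $s_1^{\otimes r}$ and $s_2^{\otimes r}$ are all $O(\theta)$. In both cases $\Phi_p=O(\theta^4)$, whereas $\Delta=\sin^22\theta$. Thus $\Phi_p$ is not regular.

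*Proposition 5:* If no orthonormal pair has a degenerate image, then F2) applies to $\lambda_\ell=c_\ell p(v_\ell)$ with some $g>0$, so $p$ is universal.

Otherwise, take such a pair as the first two columns of $V$. Choose $c_1,c_2$ by F3) and the other cumulants nonzero. By F1), $\Psi_p$ vanishes when $S$ is the rotation of angle $\pi/4$ in the first coordinate plane. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

We use (11) with $\lambda_\ell=c_\ell p^*(s_\ell)$, and write $\Phi=\Phi_{p^*}=\sum_i\sigma_i^2$. Put $\alpha_\ell=\alpha(s_\ell)$, $\beta_\ell=\beta(s_\ell)$, and $\tau_i=i/N$. Orthogonality of $S$ gives

$$\sum_\ell S_{i\ell}\alpha_\ell=1,\qquad\sum_\ell S_{i\ell}\beta_\ell=\tau_i,\qquad\sum_\ell\alpha_\ell^2=N,\qquad\sum_\ell\beta_\ell^2\le N.\tag{14}$$

For $i\ne j$, define

$$t_{ij}=\sqrt N(\sigma_i+\sigma_j)+\|\mu_i-\mu_j\|.$$

The first three steps prove that

$$t_{ij}^2\ge\frac{\gamma^2}{72N^5}.\tag{15}$$

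Fix $i\ne j$ and write $t=t_{ij}$.

*Step 1: The first two components.* For both parities of $R$, we have $\lambda_{\ell1}\beta_\ell=\lambda_{\ell2}\alpha_\ell$. Hence, by (14),

$$h_i:=\tau_i\mu_{i1}-\mu_{i2}=\sum_\ell S_{i\ell}\big[(\mu_{i1}-\lambda_{\ell1})\beta_\ell-(\mu_{i2}-\lambda_{\ell2})\alpha_\ell\big].$$

The Cauchy–Schwarz inequality gives $|h_i|\le\sqrt{2N}\,\sigma_i$. Moreover,

$$(\tau_i-\tau_j)\mu_{i1}=h_i-h_j+(\mu_{i2}-\mu_{j2})-\tau_j(\mu_{i1}-\mu_{j1}).$$

Since $|\tau_i-\tau_j|\ge1/N$, we obtain $|\mu_{i1}|\le\sqrt2Nt$. Then $|\mu_{i2}|\le|\mu_{i1}|+|h_i|\le\sqrt2(N+1)t$. As $\sigma_i^2\le t^2/N$ and $N\ge2$,

$$\omega_i^2:=\sum_\ell P_{i\ell}(\lambda_{\ell1}^2+\lambda_{\ell2}^2)\le\mu_{i1}^2+\mu_{i2}^2+\sigma_i^2\le9N^2t^2.\tag{16}$$

The same bound holds for $\omega_j$.

In the next two steps, $\ell_0$ is the index of the zero cumulant. If there is none, the terms carrying this index are omitted.

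*Step 2: Odd $R$.* By (14),

$$(1,\tau_i)=S_{i\ell_0}(\alpha_{\ell_0},\beta_{\ell_0})+\rho_i,\qquad\rho_i=\sum_{\ell\ne\ell_0}S_{i\ell}\lambda_\ell/c_\ell .$$

By (16), $\|\rho_i\|\le\sqrt N\omega_i/\gamma\le3N^{3/2}t/\gamma$, and likewise for $j$. The matrix with rows $(1,\tau_i)$ and $(1,\tau_j)$ is therefore within Frobenius distance $3\sqrt2N^{3/2}t/\gamma$ of a matrix of rank at most one.

Its determinant has modulus at least $1/N$ and its Frobenius norm is at most $2$. Its smallest singular value is thus at least $1/(2N)$. Hence $1/(2N)\le3\sqrt2N^{3/2}t/\gamma$, which is (15).

*Step 3: Even $R$.* Exchanging $i$ and $j$ if necessary, assume that $P_{i\ell_0}\le1/2$. Write $1=S_{i\ell_0}\alpha_{\ell_0}+\rho$, where $\rho=\sum_{\ell\ne\ell_0}S_{i\ell}\alpha_\ell$. Since $\lambda_{\ell1}=c_\ell\alpha_\ell^2$,

$$\rho^2\le N\sum_{\ell\ne\ell_0}P_{i\ell}\alpha_\ell^2\le\frac N\gamma\sum_\ell P_{i\ell}|\lambda_{\ell1}|\le\frac{N\omega_i}\gamma\le\frac{3N^2t}\gamma .$$

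If $|\rho|\ge1/2$, then $t\ge\gamma/(12N^2)$, which implies (15) because $N\ge2$.

If $|\rho|<1/2$, then $\ell_0$ exists, and $\alpha_{\ell_0}^2\le N$ forces $P_{i\ell_0}\ge1/(4N)$. The third component of $\lambda_\ell$ is $c_\ell$, so the last expression in (11) yields

$$\sigma_i^2\ge\gamma^2P_{i\ell_0}(1-P_{i\ell_0})\ge\frac{\gamma^2}{8N}.$$

Thus $t^2\ge\gamma^2/8$, and (15) holds again.

*Step 4: Summation.* The matrix $W'=PP^T$ is doubly stochastic, and $\sum_{i\ne j}W'_{ij}=\Delta$. A variance is at most the mean squared distance to any fixed point. Applying this in each column of $P$ gives

$$\sum_{i,j}W'_{ij}\|\mu_i-\mu_j\|^2\le2\sum_{\ell,i}P_{i\ell}\|\mu_i-\lambda_\ell\|^2=2\Phi .$$

Since $t_{ij}^2\le3(N\sigma_i^2+N\sigma_j^2+\|\mu_i-\mu_j\|^2)$, we conclude from (15) that

$$\frac{\gamma^2}{72N^5}\,\Delta\le\sum_{i\ne j}W'_{ij}t_{ij}^2\le6(N+1)\Phi\le9N\Phi .$$

This proves (7). ∎

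## APPENDIX C
## PROOF OF PROPOSITION 3

*Upper bounds:* Proposition 2 covers $r=2$. Let $r\ge3$. If $d$ is even, the probe $\|u\|^d$ has no zero on the unit sphere. If $d$ is odd, take $\|u\|^{d-1}(\alpha(u),\beta(u))$. The map $(\alpha,\beta)$ has rank two on every $\mathbb R^I$ with $|I|\ge2$, so it is nonzero on at least two vectors of any basis of $\mathbb R^I$. Proposition 1 gives regularity in both cases.

*Lower bounds:* Put $u_\theta=\cos\theta\,e_1+\sin\theta\,e_2$. The pair $(u_\theta,u_{\theta+\pi/2})$ is either indecomposable or made of signed coordinate vectors. If $\Phi_p$ is regular, its image is therefore nondegenerate for every $\theta$.

For $r=2$, this requires $K\ge2$. Taking $\theta=\pi/4$ shows that $K\ge2$ is already necessary for a discriminating criterion.

Let $r=2$, $d$ be even, and $K=2$. The continuous function

$$f(\theta)=\det\big(p(u_\theta),p(u_{\theta+\pi/2})\big)$$

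satisfies $f(\theta+\pi/2)=-f(\theta)$, because $p$ is even. It has a zero, so $\Phi_p$ is not regular.

Finally, let $r\ge3$, $d$ be odd, and $K=1$. Then $p(u_{\theta+\pi})=-p(u_\theta)$, so $p$ vanishes at some $u_\theta$, and $\Phi_p$ is not regular. ∎

## APPENDIX D
## PROOF OF PROPOSITION 6

We use Proposition 5 throughout. A universal probe has no zero on the unit sphere. If $d$ is odd, the Borsuk–Ulam theorem then gives $K\ge N$, and the probe $\|u\|^{d-1}u$ attains this value. If $d$ is even and $r\ge3$, the probe $\|u\|^d$ is universal.

From now on, $r=2$, $d$ is even, and $n=N-1$.

*The bound $2N-1$:* Following [14], choose vectors $w_1,\dots,w_{2N-1}$, any $N$ of which span $\mathbb R^N$, and put $p_k(u)=(w_k^Tu)^d$. This probe has no zero on the unit sphere. Suppose that $p(u)$ and $p(v)$ are dependent for an orthonormal pair. Their components are nonnegative, so $p(u)=t^dp(v)$ with $t>0$. Each $w_k$ is then orthogonal to $u-tv$ or to $u+tv$. One of these nonzero vectors is orthogonal to $N$ of the $w_k$, which is impossible.

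*Topological results used:*

**T1)** [16, Theorems 1.3 and 1.4] Let $n\ge16$ or $n\in\{2,4,8\}$. Then $E(n)$ is the least $m$ for which there is a continuous map from the ordered pairs of distinct points of $\mathbb P^n$ to the unit sphere of $\mathbb R^m$ that changes sign when the two points are exchanged.

**T2)** $E(n)=2n$ if $n$ is a power of two [20], and $2E(n)\ge3(n+1)$ for $n\ge16$ [16, Section 3]. In particular, $E(n)\ge n+2$ for every $n$ covered by T1).

**T3)** [21] If $\nu(m)$ is the number of ones in the binary expansion of $m$, then $\mathbb P^{2(m+\nu(m)-1)}$ does not immerse in $\mathbb R^{4m-2\nu(m)}$.

*Lower bounds:* Let $n$ be as in T1), and let $p$ be universal of size $K$. Append zero components to reach the size $K'=\max(K,n+2)$. Since $p$ is even, $p/\|p\|$ defines a smooth map from $\mathbb P^n$ to a sphere of dimension $K'-1>n$. By Sard's theorem, this map omits a point. Stereographic projection from that point gives a continuous map $f:\mathbb P^n\to\mathbb R^{K'-1}$. By universality, $f$ takes different values at any two orthogonal lines.

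Given two distinct lines, let the columns of $M$ be unit vectors on them, and let $u,v$ be the orthonormal columns of $M(M^TM)^{-1/2}$. This construction is continuous and commutes with sign changes and with the exchange of the columns. Hence

$$\frac{f([u])-f([v])}{\|f([u])-f([v])\|}$$

is a map of the kind described in T1). Thus $K'\ge E(n)+1\ge n+3$, which forces $K'=K$. We have proved that $K\ge E(n)+1$.

Together with T2), this gives the equality in a) for $n\ge2$. For $n=1$, the determinant argument of Appendix C gives $K\ge3$.

For $n\ge16$, put $L=\lceil\log_2n\rceil$ and $m=\lfloor n/2\rfloor-L\ge1$. Then $\nu(m)\le L$, so the projective space in T3) is contained in $\mathbb P^n$. Therefore

$$E(n)>4m-2L\ge2n-2-6L,$$

which completes b).

*Equality at large orders:* Let $g:\mathbb P^n\to\mathbb R^{E(n)}$ be an embedding, regarded as an even function on the unit sphere. By compactness, there is $\epsilon>0$ such that $\|g(u)-g(v)\|\ge3\epsilon$ for all orthonormal pairs.

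By the Stone–Weierstrass theorem, some polynomial map $q$ is within $\epsilon$ of $g$ on the sphere. Replacing $q$ by its even part preserves this bound. For any even $d\ge\deg q$, multiplying the homogeneous parts of $q$ by powers of $\|u\|^2$ makes it homogeneous of degree $d$ without changing its values on the sphere.

The probe $p(u)=(\|u\|^d,q(u))$ has size $E(n)+1$. On an orthonormal pair, its two values are different and both have first component one, so they are linearly independent. The probe is therefore universal, and c) follows from b). ∎
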